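# A Short Proof of Identification in Nonparametric Discrete Choice Models with Scalar Unobserved Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the identification theorem of Briesch, Chintagunta and Matzkin. Their model has additive regressors with large support, additive errors that can be deconvolved, and a scalar taste variable that enters the subutilities monotonically. Errors, tastes and observables are independent, and the subutilities are continuous and normalized. We place two observationally equivalent models on one probability space by matching consumers of equal rank in the taste distribution. Matched consumers must have the same utility function, and the normalization then forces them to have the same taste. One argument covers all three normalizations of the original theorem, and no identification result for mixtures or for nonadditive functions is used. The printed assumptions of that theorem need small repairs, which we state. The proof also allows discrete taste distributions.

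JEL Classification Code: C14; C25; C35.

Keywords: Discrete Choice; Heterogeneity; Identification; Coupling

## 1. INTRODUCTION

Much of the research that followed McFadden (1974) asks how far the parametric structure of the Conditional Logit Model can be removed without losing identification. One line of work frees the systematic subutility and the distribution of the additive errors (Matzkin 1992, 1993). It often relies on a regressor that enters additively and has large support (Lewbel 2000).

A second line lets tastes vary across consumers. Berry and Haile (2009) use large support to identify the joint distribution of utilities. Fox and Gandhi (2016) treat nonlinear utilities with finitely many types. For linear random coefficients, Fox (2021) avoids the reduction to binary choices, and Allen and Rehbeck (2020) dispense with large support. A third line studies an observed outcome that is monotone in a scalar unobservable. Matzkin (2003) shows that such a model is determined up to an increasing relabeling of the unobservable, and gives normalizations that rule out relabeling.

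Briesch, Chintagunta and Matzkin (2010), henceforth BCM, join these lines. Their Theorem 1 identifies the subutilities, the error distribution and the taste distribution from one choice per consumer. Theirs is the only proof of it that we know. It first recovers the error distribution. It then takes a limit to obtain a binary model, applies the theorem of Teicher (1961) on mixtures, and forms the joint density of a latent subutility and the covariates. Finally it invokes Matzkin (2003), with one case for each of three normalizations. The argument is made for one alternative, repeated for the others, and repeated again for the reference alternative.

The proof given here compares two models instead of reconstructing one. Both taste variables are generated from a single uniform draw. Two monotone functions of that draw, with the same direction and the same distribution, are almost surely equal. This matches the utility functions of all the alternatives before anything is known about the taste distribution. The normalization enters only in the last equation, which gives the subutilities and the taste distribution together. No subutility is inverted, no density is needed, and the normalizations do not split the proof into cases. Beyond elementary measure theory, we use only the fact that a distribution on $R$ is determined by its characteristic function (Billingsley 1995, Theorem 26.2).

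Several ingredients are borrowed. Reading a choice probability as a joint distribution function is the usual large-support argument. Finding the error distribution at one point and then deconvolving is BCM's idea. The coupling is the classical monotone rearrangement (Villani 2003, Section 2.2), and it expresses Matzkin's relabeling principle in probabilistic form. Our contribution is the shorter route through these ideas and the single condition that replaces the three normalizations.

Section 2 sets out the model. Section 3 states the results and relates their assumptions to those of BCM. Section 4 concludes, and the Appendix contains the proofs.

## 2. THE MODEL

A consumer with observed characteristics $s\in S$ chooses among $J\ge 2$ alternatives. Alternative $j$ has observed attributes $z_j=(x_j,r_j)\in X_j\times R_+$, where $S$ and $X_j$ are subsets of Euclidean spaces. Its utility is

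$$V(j,s,z_j,\omega)+\varepsilon_j .$$

The unobserved taste $\omega$ has distribution $G$ on a Borel set $Y\subset R$. We write $t$ for a value of $\omega$, and $F$ for the distribution of $\eta=(\eta_2,\dots,\eta_J)$, where $\eta_j=\varepsilon_j-\varepsilon_1$. With $z=(z_1,\dots,z_J)$, the probability of choosing alternative 1 is

$$p(1\mid s,z;V,F,G)=\Pr\{V(j,s,z_j,\omega)-V(1,s,z_1,\omega)+\eta_j<0\ \text{ for all } j\ge 2\}.$$

The true triple $(V^*,F^*,G^*)$ lies in a set $W\times\Gamma_F\times\Gamma_G$ of candidates.

BCM single out two alternatives, $\tilde j$ and $j^*$. We number them 1 and 2. Nothing is lost, because renumbering changes $\eta$ by an invertible linear map.

## 3. NONPARAMETRIC IDENTIFICATION

DEFINITION: *The true triple is identified if no other candidate yields the same choice probabilities for almost every $(s,z)$.*

Throughout, "monotone" means weakly monotone. A function of $t$ built from $V$ is *monotone in a known direction* if it is nondecreasing for all $V\in W$ or nonincreasing for all $V\in W$. The direction may vary with the observables.

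ASSUMPTION 1: *Every nonempty relatively open subset of $S\times\prod_j(X_j\times R_+)$ contains $(s,z)$ with positive probability.*

ASSUMPTION 2: *Under every candidate, $\eta$, $\omega$ and $(s,z)$ are mutually independent.*

ASSUMPTION 3: *Each $V\in W$ has the form $V(j,s,z_j,t)=v(j,s,x_j,t)-r_j$, with $v(j,\cdot,\cdot,t)$ continuous on $S\times X_j$ for all $j$ and $t$.*

ASSUMPTION 4: *There are a point $(\bar s,\bar x_1,\dots,\bar x_J)$ and constants $\alpha_j$ with $v(j,\bar s,\bar x_j,t)=\alpha_j$ for all $j$, $t$ and $V\in W$.*

ASSUMPTION 5: *There are a point $\tilde x_1$ and a constant $\beta$ with $v(1,s,\tilde x_1,t)=\beta$ for all $s$, $t$ and $V\in W$.*

ASSUMPTION 6: *For every $t$ in a set $T$ with $G^*(T)=1$, there is a point $(s^t,x_2^t)\in S\times X_2$ such that (i) the number $v(2,s^t,x_2^t,t)$ is the same for all $V\in W$, and (ii) the function $v(2,s^t,x_2^t,\cdot)$ is one-to-one for all $V\in W$.*

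ASSUMPTION 7: *For all $(s,x_2)$, $v(2,s,x_2,\cdot)$ is monotone in a known direction.*

ASSUMPTION 8: *For all $k\ge3$ and $(s,x_k)$, $v(k,s,x_k,\cdot)$ is monotone in a known direction.*

ASSUMPTION 9: *For some $\ell\ge2$ and all $(s,x_\ell,x_1)$, $v(\ell,s,x_\ell,\cdot)-v(1,s,x_1,\cdot)$ is monotone in a known direction.*

ASSUMPTION 10: *Under $F^*$, the characteristic function of each $\eta_j$ is nonzero on a dense subset of $R$.*

Assumptions 1–9 correspond to BCM's assumptions with the same numbers in their September 2008 version. Our Assumption 10 weakens their Assumption 11, which allows no zeros. Their Assumption 10, that $G^*$ is continuous and strictly increasing, is not imposed. Three points in their statement need interpretation.

*Strict monotonicity.* As printed, BCM's Assumption 7 makes $v(2,\bar s,\bar x_2,\cdot)$ strictly monotone, while their Assumption 4 makes it constant. Their example shows what is meant: strictness is waived at the points where a function is normalized to a constant. For alternative 2 these are the points with $x_2=\bar x_2$, and the point $\hat x_2$ below differs from $\bar x_2$. Our Assumptions 7–9 cover this, since they ask for no strictness.

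*The normalizations.* Each of BCM's three normalizations supplies the points in our Assumption 6. Hatted quantities and $\gamma$ are known. In the last row, $x_2=(a,b)$ with $b$ scalar.

| BCM | Restriction on every $V\in W$ | Point $(s^t,x_2^t)$ | Value at $t$ |
|---|---|---|---|
| 6 | $v(2,\hat s,\hat x_2,t)=t$ | $(\hat s,\hat x_2)$ | $t$ |
| 6′ | $v(2,\lambda\hat s,\lambda\hat x_2,\lambda\hat\omega)=\lambda\gamma$ | $(t/\hat\omega)(\hat s,\hat x_2)$ | $\gamma t/\hat\omega$ |
| 6″ | $v(2,s,a,b,t)=m(s,a,bt)$, with $m(\hat s,\hat a,\hat b\hat\omega)=\gamma$ | $(\hat s,\hat a,\hat b\hat\omega/t)$ | $\gamma$ |

The last column gives (i). In the first row (ii) is immediate. In the other two, remove from $T$ the value $0$ and the one value, if any, with $x_2^t=\bar x_2$. This is a null set because BCM's $G^*$ is continuous, and strict monotonicity gives (ii) at the remaining points.

The last row follows BCM's explanation of 6″, in which $m$ is unknown. It makes $v$ constant in $t$ at $b=0$, a value that our points avoid. If $m$ is instead common to all $V$, as in their displayed assumption, any point of strict monotonicity serves for every $t$.

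The table presumes that $\hat\omega$ and $\hat b$ are nonzero and that the listed points lie in $S\times X_2$. BCM leave this implicit, but conditions of this kind are unavoidable. For example, let $Y=R$. If $\hat\omega$ or $\hat b$ is zero, the normalization survives relabeling $t$ as $2t$. If $b$ is confined to $[0,1]$ and $\hat\omega>0$, it survives doubling only the negative values of $t$.

*Continuity.* BCM's Assumption 3 mentions continuity only in $(s,x_j)$, and only on the interior of $S\times X_j$. Their proof treats $v$ as continuous, and we read their theorem in that way. Without continuity in $t$, one can expect equality only for almost every $t$. Indeed, take $J=2$, $X_2=[0,1]$, $v(1,\cdot)=0$, normal $F^*$ and $G^*$, and

$$v(2,s,x_2,t)=x_2t+x_2(1-x_2)\mathbf 1\{t>0\}.$$

Replacing $t>0$ by $t\ge0$ preserves the assumptions and the choice probabilities.

With these readings, BCM's Theorem 1, under each of its normalizations, is a special case of the following result.

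THEOREM 1: *Let Assumptions 1–10 hold, and suppose that a candidate $(V,F,G)$ satisfies*

$$p(1\mid s,z;V,F,G)=p(1\mid s,z;V^*,F^*,G^*)\quad\text{for almost every }(s,z).$$

*Then $F=F^*$, $G=G^*$, and $V(\cdot,t)=V^*(\cdot,t)$ for $G^*$-almost every $t$. If, as in BCM, $Y$ is the support of $G^*$ and the members of $W$ are continuous in $t$, then $V=V^*$ everywhere, so the true triple is identified.*

BCM's proof uses the direction in their Assumption 8 as known, but the assumption itself does not say that it is known. The next result covers the other reading, which matters only when $J\ge3$. Its extra condition follows from BCM's Assumption 7.

THEOREM 2: *Theorem 1 remains true when the directions in Assumption 8 may depend on $V$, provided that for each $s$ there is an $x_2$ at which $v^*(2,s,x_2,\cdot)$ is strictly monotone.*

Both theorems are proved in the Appendix.

## 4. CONCLUSIONS

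Under Assumptions 1–10, identification comes down to comparing consumers of equal rank. Large support and deconvolution give their subutility differences the same distribution. Monotonicity makes those differences equal, and the normalization makes their tastes equal. The argument uses the choice probability of only one alternative. It also permits atoms in $G^*$, and so allows the finite segment structures that are common in applications. Large support and a scalar taste variable remain essential to the proof, and we have not revisited BCM's results on estimation.

## APPENDIX A: Theorem Proofs

PROOF OF THEOREM 1:

Let $U$ be uniform on $(0,1)$, and put

$$\omega=\inf\{t:G(t)\ge U\},\qquad \omega^*=\inf\{t:G^*(t)\ge U\}.$$

These are nondecreasing functions of $U$ with distributions $G$ and $G^*$. After discarding a null set, both lie in $Y$. Take $\eta\sim F$ and $\eta^*\sim F^*$ independent of $U$. For $w=(s,x_1,\dots,x_J)$ define

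$$D_j(w)=v(j,s,x_j,\omega)-v(1,s,x_1,\omega),\qquad \xi(w)=\big(D_j(w)+\eta_j\big)_{j\ge2}.$$

Define $D_j^*(w)$ and $\xi^*(w)$ in the same way from $(v^*,\omega^*,\eta^*)$. All of these are measurable by Assumptions 7–9. Inequalities between vectors are coordinatewise.

*Step 1: the utility differences have the same distribution.* With $\rho=(r_j-r_1)_{j\ge2}$, which ranges over $R^{J-1}$, the hypothesis reads

$$\Pr\{\xi(w)<\rho\}=\Pr\{\xi^*(w)<\rho\}.$$

By Assumption 1 this holds on a dense set of pairs $(w,\rho)$. Approach an arbitrary pair by a sequence $(w_n,\rho_n)$ from that set. Assumption 3 and Fatou's lemma give

$$\Pr\{\xi(w)<\rho\}\le\liminf_n\Pr\{\xi(w_n)<\rho_n\}=\liminf_n\Pr\{\xi^*(w_n)<\rho_n\}\le\Pr\{\xi^*(w)\le\rho\}.$$

Add $\delta$ to each coordinate of $\rho$ and let $\delta\downarrow0$ to get $\Pr\{\xi(w)\le\rho\}\le\Pr\{\xi^*(w)\le\rho\}$. By symmetry,

$$\xi(w)\overset{d}{=}\xi^*(w)\quad\text{for every }w.\tag{A.1}$$

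*Step 2: the errors cancel.* At the point in Assumption 4, $D_j=D_j^*=\alpha_j-\alpha_1$, so (A.1) gives $F=F^*$. At any $w$, independence and (A.1) then give

$$E\,e^{i\tau D_j(w)}\;E\,e^{i\tau\eta_j^*}=E\,e^{i\tau D_j^*(w)}\;E\,e^{i\tau\eta_j^*}\qquad(\tau\in R).$$

By Assumption 10 the first factors agree for a dense set of $\tau$, and by continuity they agree for all $\tau$. Hence

$$D_j(w)\overset{d}{=}D_j^*(w)\quad\text{for every }w\text{ and }j\ge2.\tag{A.2}$$

*Step 3: matched consumers have the same utility function.* Suppose that $D_j(w)$ and $D_j^*(w)$ are monotone in $U$ in the same direction. The events $\{D_j(w)\le c\}$ and $\{D_j^*(w)\le c\}$ are then nested. They have equal probability by (A.2), so they differ by a null set. Letting $c$ run through the rationals gives $D_j(w)=D_j^*(w)$ almost surely.

By Assumptions 5, 7 and 8, this applies to every $j\ge2$ when $x_1=\tilde x_1$. Therefore, almost surely,

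$$v(j,s,x_j,\omega)=v^*(j,s,x_j,\omega^*).\tag{A.3}$$

By Assumption 9 it also applies to $j=\ell$ at every $w$, and subtraction gives (A.3) for $j=1$. Both sides of (A.3) are continuous in $(s,x_j)$. Using a countable dense subset of each $S\times X_j$, we conclude that outside one null set (A.3) holds for all $(j,s,x_j)$ at once.

*Step 4: matched consumers have the same taste.* Fix an outcome outside that null set with $t=\omega^*\in T$. By (A.3) and Assumption 6(i),

$$v(2,s^t,x_2^t,\omega)=v^*(2,s^t,x_2^t,t)=v(2,s^t,x_2^t,t).$$

Assumption 6(ii) gives $\omega=t$. Thus $\omega=\omega^*$ almost surely, so $G=G^*$, and (A.3) says that $v(\cdot,t)=v^*(\cdot,t)$ for $G^*$-almost every $t$. Such $t$ are dense in the support of $G^*$, which gives the last assertion. ∎

PROOF OF THEOREM 2:

The directions in Assumption 8 play no role in Steps 1 and 2, in (A.3) for $j=2$, or in the derivation of $\omega=\omega^*$. It is therefore enough to show that $D_k(w)=D_k^*(w)$ almost surely for $k\ge3$ and $x_1=\tilde x_1$. The rest of the proof is then unchanged.

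Fix $(s,x_k)$. The variables $D_k(w)$ and $D_k^*(w)$ do not involve $x_2$, so we may choose $x_2$ to make $D_2(w)=D_2^*(w)$ strictly monotone in $\omega^*$. We omit $w$ from the notation. If $D_k$ and $D_k^*$ are monotone in $\omega^*$ in the same direction, Step 3 applies. Otherwise, for $e=(e_2,\dots,e_J)$, put

$$A_e=\arctan(D_2^*+e_2),\qquad B_e=\arctan(D_k+e_k)-\arctan(D_k^*+e_k).$$

As functions of $\omega^*$, $A_e$ is strictly monotone and $B_e$ is monotone, in directions that do not depend on $e$. Also $E B_e=0$ by (A.2). Let $(A_e',B_e')$ be an independent copy of $(A_e,B_e)$. The identity behind Chebyshev's covariance inequality gives

$$2E[A_eB_e]=E[(A_e-A_e')(B_e-B_e')].$$

The product on the right has one weak sign, the same for all $e$, and it vanishes only where $B_e=B_e'$. On the other hand, $F=F^*$ and (A.1) give

$$\int E[A_eB_e]\,dF^*(e)=E[\arctan\xi_2\,\arctan\xi_k]-E[\arctan\xi_2^*\,\arctan\xi_k^*]=0.$$

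Hence, for some $e$, $B_e=B_e'$ almost surely. That $B_e$ is almost surely constant, and its mean is zero. So $D_k=D_k^*$ almost surely. ∎
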